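\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Minimax rates for mini-batch proximal steps\\ in constrained finite sum optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constrained convex problems whose objective contains an average of $N$ Lipschitz convex functions. As in the mini-batch method of Singh, Necoara and Kungurtsev, these functions are accessed through the proximal operator of a sum of at most $\tau$ of them. We count only these accesses: the rest of the objective and the feasible set are known and are handled exactly. Let $r_k=\min\{1/\sqrt{\tau k},\sqrt N/(\tau k)\}$. For every $1\le\tau\le N$ we prove that the best dimension-free rate after $k$ mini-batches is $r_k+1/k$, up to absolute constants. This holds for optimality and feasibility in the convex case, and for the distance to the solution in the strongly convex case. The lower bound covers randomized methods with arbitrary adaptive sampling, and a variance reduced scheme attains it with one proximal point per mini-batch. Thus the gain from mini-batching ends at $\tau=\min\{k,\sqrt N\}$, and a single second-order cone constraint is enough to end it. In contrast, if there are no constraints and the rest of the objective is a multiple of the squared norm, the best rate is $r_k$ for all $\tau\le N/2$. Sampling from a partition into at least two equal blocks, fixed in advance, yields only $\sqrt\tau\,r_k$. Finally, a planar example shows that the averaged iterate of the method of Singh, Necoara and Kungurtsev, with nonincreasing stepsizes, has worst-case error at least of order $1/\sqrt k$ for every $\tau$.
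\end{abstract}

\section{Introduction}
This paper is concerned with the composite convex problem:
\begin{equation}\label{eq:prob}
\begin{array}{rl}
F^*=\min\limits_{x\in\Y\subseteq\R^n} & F(x)\quad\Big(:=f(x)+\frac1N\sum_{i=1}^N g_i(x)\Big)\\[2mm]
\text{subject to} & h_j(x)\le 0\quad\forall j=1:m,
\end{array}
\end{equation}
where all the functions are convex, $\Y$ is closed and convex, and each $g_i$ is $G$-Lipschitz. Sums of many nonsmooth terms arise, e.g., from hinge losses and from overlapping group regularizers. Building on \cite{NecSin}, Singh, Necoara and Kungurtsev \cite{SNK} proposed for \eqref{eq:prob} the algorithm \texttt{Mini-batch SSP}. It samples $\tau$ indices, applies the proximal operator of the \emph{sum} of the sampled $g_i$'s, and treats $f$, $\Y$ and the $h_j$'s in separate steps. For Lipschitz data and initial distance $R$, their optimality estimate after $k$ iterations is of order $\sqrt{N/\tau}\,GR/\sqrt k$, up to a logarithm. It is the same for partition sampling and for nice sampling, and it keeps improving until $\tau=N$.

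We ask how far this dependence on $(N,\tau,k)$ can be improved, by any algorithm and any sampling rule. No worst-case gain can come from a nonsmooth $f$ whose summands are seen through subgradients at one point per iteration: the summands may all coincide, and then the classical $1/\sqrt k$ lower bound applies \cite{NemYud}. The proximal part is different, since the proximal operator of a sum solves a coupled problem in $\tau$ functions. We therefore give the algorithm $f$ and the feasible set for free, and count the mini-batches of $g_i$'s that it uses.

\medskip
\noindent The closest earlier results are in \cite{WooSre,WWS,Graph}. Woodworth and Srebro \cite{WooSre} determined the complexity for $\tau=1$, up to a logarithm. Their lower bound does not extend to $\tau\ge2$. Their randomized hard instance consists of independent pairs of functions, and one proximal step on a mini-batch minimizes, to any accuracy, all the pairs that it contains. Wang, Wang and Srebro \cite{WWS} proved the rate $1/\sqrt{\tau k}$ for the mini-batch proximal point method, with the constraint set placed inside the proximal subproblem; see also \cite{Asi}. This rate makes no use of the finiteness of the sum. Woodworth et al.\ \cite{Graph} obtained the tight rate $1/k+1/\sqrt{\tau k}$ for stochastic problems when each round evaluates $\tau$ \emph{separate} proximal operators. With such separate operators, smoothing and the mini-batch method of \cite{Katyusha} also give $1/k+\sqrt N/(\tau k)$ for finite sums, up to logarithms. Neither the lower nor the upper bounds for separate operators transfer directly to the operator of the sum. Finally, the communication lower bounds of \cite{ArjSha,Lee} do allow local work on many functions, but for algorithms restricted to certain linear spans. We are not aware of earlier matching bounds for \eqref{eq:prob} with proximal steps on sums of $\tau\ge2$ functions beyond the first pass through the data.

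\medskip
\noindent\textbf{Contributions}. We determine the dimension-free minimax rates in this model, up to absolute constants. They are expressed through:
\begin{equation}\label{eq:rk}
r_k=\min\Big\{\frac1{\sqrt{\tau k}},\frac{\sqrt N}{\tau k}\Big\}=\frac{\sqrt{\min\{N,\tau k\}}}{\tau k}.
\end{equation}
We call a problem \emph{plain} if it has no constraints and $f=\frac\mu2\|\cdot\|^2$, with $\mu=0$ in the convex case. The table below summarizes Theorem \ref{th:main}. Its entries are multiplied by $GR$ for the error in the convex case, and by $G/\mu$ for the distance to the solution when $f$ is $\mu$-strongly convex.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|c|}
\hline
Problems & Mini-batches & Range of $\tau$ & Minimax rate\\ \hline
general & arbitrary & $1\le\tau\le N$ & $r_k+1/k$\\
plain & arbitrary & $1\le\tau\le N/2$ & $r_k$\\
general or plain & from a fixed partition & $\tau$ divides $N$, $\tau\le N/2$ & $\sqrt\tau\,r_k$\\ \hline
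\end{tabular}
\end{center}

\noindent\textit{Lower bounds}: we construct a finite sum on which every sequence of mini-batches makes slow progress, however it is chosen. This gives the term $r_k$. We then show that one known, well conditioned constraint forces the term $1/k$, even for $\tau=N$. Hence constraints create a critical mini-batch size $\min\{k,\sqrt N\}$, whereas plain problems admit a linear speedup up to $\tau=N/2$.

\medskip
\noindent\textit{Matching algorithms}: we attain both terms, without logarithmic factors, using one proximal point per mini-batch. We run a scheme of Point-SAGA type on a random partition. The optimal subgradients of the blocks have a common part of size at most $G$ and deviations of size $G/\sqrt\tau$. By storing the common part in a memory slot shared by all blocks, we pay for it only once.

\medskip
\noindent\textit{Worst case of \texttt{Mini-batch SSP}}: the factor $N/\tau$ can be removed from the constants of \cite{SNK}. The remaining order $GR/\sqrt k$ cannot be improved for their averaged iterate with nonincreasing stepsizes, whatever $\tau$ is. The faster rates in the table therefore require a change in the method.

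\medskip
\noindent\textbf{Content}. Section 2 fixes the problem classes and the oracle. Section 3 constructs the hard problems and proves the lower bounds. Section 4 gives the matching algorithms and the minimax theorem. Section 5 contains the example for \texttt{Mini-batch SSP}.

\section{Notations and assumptions}
We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^2}=(\E\|\xi\|^2)^{1/2}$. The point $\prox_\varphi(x)$ is the minimizer of $\varphi+\frac12\|\cdot-x\|^2$, and $\Pi$ denotes projection. The feasible set of \eqref{eq:prob} is $\X$, and $\psi$ equals $f$ on $\X$ and $+\infty$ elsewhere. A set used as a subscript denotes an average, e.g., $g_S=|S|^{-1}\sum_{i\in S}g_i$, and we put $g=g_{[N]}$. If $\|y_i\|\le G$ for $i\in I$ and $S$ is a uniformly random subset of $I$ of a given size, the variance formula for sampling without replacement gives:
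\begin{equation}\label{eq:var}
\E\|y_S-y_I\|^2\le G^2/|S|.
\end{equation}

\begin{assumption}\label{as:1}
The functions $g_i:\R^n\to\R$ are convex and $G$-Lipschitz, $f:\R^n\to\R$ is convex, and $\X$ is nonempty, closed and convex.
\end{assumption}

\begin{assumption}\label{as:2}
In the \emph{convex case}, \eqref{eq:prob} has a solution $x^*$ with $\|x^*\|\le R$. In the \emph{strongly convex case}, $f$ is $\mu$-strongly convex with $\mu>0$, and $x^*$ is the unique solution.
\end{assumption}

\noindent These assumptions define the \emph{general} class. The \emph{plain} class is the subclass with $\X=\R^n$ and with $f=0$ (convex case) or $f=\frac\mu2\|\cdot\|^2$ (strongly convex case).

\begin{definition}\label{def:method}
Fix integers $k,Q\ge1$ and $1\le\tau\le N$. A \emph{$k$-round method} knows all the data except the $g_i$'s. In each round it selects a set $S\subseteq[N]$ with $|S|\le\tau$, and $Q$ pairs $(x,\zeta)\in\R^n\times\R_+^{S}$. For each pair it receives:
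\[
p=\prox_{\sum_{i\in S}\zeta^ig_i}(x),\qquad g_i(p)\ \text{ and }\ \nabla g_i(p)\quad\forall i\in S,
\]
where $\nabla g_i(p)$ is the subgradient of least norm. After $k$ rounds it returns a point $\hat x\in\R^n$. All its choices are Borel functions of a random seed and of the answers from earlier rounds.
\end{definition}

\noindent The proximal step of \cite{SNK} is a round with $Q=1$. Larger $Q$ also permits subgradient queries ($\zeta=0$) and separate proximal operators at different points. Our lower bounds hold for every $Q$, while our algorithms use $Q=1$ and only the point $p$. As in \cite{SNK}, the output may be infeasible, so in the convex case we measure:
\[
\err(\hat x)=(F(\hat x)-F^*)_++G\dist(\hat x,\X).
\]

\section{Hard problems and lower bounds}
Our hard function is a sum of links arranged in many chains, and each link belongs to one class of components. Chains in randomly oriented coordinates come from \cite{WooSre}, and links spread over many components appear in \cite{Lee,Carmon}. The additional difficulty here is that one proximal step can cross many consecutive links, and the method chooses which components to put together. We handle it by finding one assignment of the links that is slow for all sequences of mini-batches at once.

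Let $\tau\le N/2$ and define:
\[
M=\min\{N,2\tau k\},\quad \nu=\frac\tau M,\quad H=4+\lceil8\nu k\rceil,\quad T=2H,\quad C=8M^2k.
\]
Then $M\ge2$, $\nu\le1/2$ and $\nu k\ge1/2$. Hence $T\le10+16\nu k\le36\nu k$, and:
\begin{equation}\label{eq:MT}
\frac1{\sqrt M\,T}\ge\frac{\sqrt M}{36\tau k}\ge\frac{r_k}{36}.
\end{equation}

\subsection{Properties of the hard problem}
Let $\A=[C]\times[T]$, where $(c,t)$ stands for link $t$ of chain $c$, and let $o:\A\to[M]$ assign an owner to each link. A \emph{schedule} of length $r$ is a sequence $W_1,\dots,W_r$ of subsets of $[M]$ of size at most $\tau$. It \emph{reaches} $(c,t)$ if there are $1\le j_1\le\dots\le j_t\le r$ with $o(c,s)\in W_{j_s}$ for all $s\le t$. Three properties follow from this definition:
\begin{itemize}
\item[(a)] extending a schedule can only enlarge the reached set;
\item[(b)] if $(c,t)$ is reached, then so is $(c,s)$ for $1\le s\le t$;
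\item[(c)] if $o(c,t)\in W_r$ and $(c,t)$ is not reached, then $t\ge2$ and $(c,t-1)$ is not reached.
\end{itemize}

\begin{lemma}\label{lem:owners}
There is a map $o$ such that each $j\in[M]$ owns at most $2CT/M$ links, and each schedule of length $k$ reaches $(c,H)$ for at most $C/2$ chains $c$.
\end{lemma}

\begin{proof}
Choose the owners independently and uniformly, and fix a schedule of length $k$. There are $\binom{k+H-1}{H}$ nondecreasing sequences in $[k]^H$, and this number is the coefficient of $z^H$ in $(1-z)^{-k}$. Take $z=3\nu/2\le3/4$, so that $(1-z)^{-1}\le e^{2z}$. Then $(c,H)$ is reached with probability at most:
\[
\binom{k+H-1}{H}\nu^H\le(1-z)^{-k}\Big(\frac23\Big)^H\le e^{3\nu k}\Big(\frac23\Big)^{8\nu k+4}\le\frac14,
\]
where we used $(2/3)^8<e^{-3}$. These events are independent for different $c$. By Hoeffding's inequality, more than $C/2$ of them occur with probability at most $e^{-C/8}=e^{-M^2k}$. There are at most $2^{Mk}$ schedules, so the second property fails with probability at most $(2e^{-2})^{Mk}<1/4$.

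The number of links owned by $j$ is binomial with mean $CT/M$. By Chebyshev's inequality and a union bound, the first property fails with probability at most $M^2/(CT)\le1/8$. Hence some map has both properties.
\end{proof}

\noindent We fix such a map. Given $\delta>0$ and orthonormal vectors $(u_a)_{a\in\A}$ in $\R^n$, write $x_a=\langle u_a,x\rangle$, with the conventions $x_{c,0}=\delta$ and $u_{c,0}=0$. Define:
\[
\theta=\frac1{200\,T(1+\sqrt{CT})},\qquad \omega(x)=\theta(\delta+\|x\|),\qquad \ell_{c,t}(x)=\max\{x_{c,t-1}-x_{c,t},\ \omega(x)\}.
\]
The threshold $\omega$ grows with $\|x\|$, which will allow queries of unbounded norm. Split $[N]$ into classes $I_1,\dots,I_M$ of size at least $\lfloor N/M\rfloor\ge N/(2M)$, and set:
\begin{equation}\label{eq:hard}
w=\frac{G}{9\sqrt{MCT}},\qquad g_i=\frac{Nw}{|I_j|}\sum_{a:\,o(a)=j}\ell_a\quad\forall i\in I_j,\qquad\text{so that}\quad g=w\sum_{a\in\A}\ell_a.
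\end{equation}
For $A\subseteq\A$, we say that $x$ is \emph{$A$-confined} if $|x_a|\le\theta\|x\|/2$ for all $a\in\A\setminus A$. The next lemma shows that confined points are far from optimal.

\begin{lemma}\label{lem:gap}
The functions $g_i$ in \eqref{eq:hard} are convex and $G$-Lipschitz. Let $A$ be the set reached by a schedule of length $k$, and let $x$ be $A$-confined.
\begin{itemize}
\item[(i)] If $\delta=R/\sqrt{CT}$, then $g$ has a minimizer of norm at most $R$, and $g(x)-\min g\ge\frac{GR}{36\sqrt M\,T}$.
\item[(ii)] If $\delta=w/(\mu T)$, then the minimizer $x^*$ of $F=g+\frac\mu2\|\cdot\|^2$ satisfies $\|x-x^*\|\ge\frac{G}{27\mu\sqrt M\,T}$.
\end{itemize}
\end{lemma}

\begin{proof}
Convexity is clear. Suppose that $j$ owns $n_j$ links. Every subgradient of their sum has the form:
\[
\sum_{o(c,t)=j}\big[\lambda_{c,t}(u_{c,t-1}-u_{c,t})+(1-\lambda_{c,t})\theta v_{c,t}\big],\qquad\lambda_{c,t}\in[0,1],\quad\|v_{c,t}\|\le1.
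\]
By orthonormality its norm is at most $2\sqrt{n_j}+\theta n_j\le3\sqrt{n_j}$. So the Lipschitz constant of $g_i$ is at most $2Mw\cdot3\sqrt{2CT/M}\le G$.

Put $x^\circ=\delta\sum_au_a$ and $D=\|x^\circ\|=\delta\sqrt{CT}$. All the differences $x^\circ_{c,t-1}-x^\circ_{c,t}$ vanish, and thus:
\begin{equation}\label{eq:comp}
g(x^\circ)=wCT\,\omega(x^\circ)=wC\delta/200.
\end{equation}
By Lemma \ref{lem:owners} and (b), at least $C/2$ chains satisfy $(c,t)\notin A$ for all $t\ge H$. We call them unfinished.

(i) We have $g\ge wCT\omega$, with equality at $x^\circ$. Hence $g$ is coercive and its minimizers have norm at most $D=R$. For an unfinished chain, telescoping gives:
\[
\sum_{t=1}^T\ell_{c,t}(x)\ge\max\{\delta-x_{c,T},\ \omega(x)\}\ge\max\Big\{\delta-\frac{\theta\|x\|}2,\ \theta\|x\|\Big\}\ge\frac{2\delta}3.
\]
All links are nonnegative, so $g(x)-g(x^\circ)\ge wC\delta(\frac13-\frac1{200})\ge wC\delta/4=GR/(36\sqrt M\,T)$.

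(ii) Let $F^0(y)=w\sum_{c,t}(y_{c,t-1}-y_{c,t})_++\frac\mu2\|y\|^2$. With $\lambda_t=(T-t+1)/T\in[0,1]$ we have:
\[
w\sum_{c,t}\lambda_t(u_{c,t-1}-u_{c,t})=-\frac wT\sum_au_a=-\mu x^\circ.
\]
Therefore $x^\circ$ minimizes $F^0$. Since $F^0\le F$ and $wC\delta=\mu D^2$, strong convexity and \eqref{eq:comp} yield:
\[
\frac\mu2\|x^*-x^\circ\|^2\le F^0(x^*)-F^0(x^\circ)\le F(x^\circ)-F^0(x^\circ)=\frac{\mu D^2}{200},
\]
that is, $\|x^*-x^\circ\|\le D/10$. If $\|x\|\ge2D$, then $\|x-x^\circ\|\ge D$. Otherwise, the unfinished chains supply at least $CT/4$ coordinates with $x_a\le\theta D\le\delta/200$, and then $\|x-x^\circ\|\ge0.49D$. In both cases $\|x-x^*\|\ge D/3$, and $D=G/(9\mu\sqrt M\,T)$.
\end{proof}

\noindent For a random frame $(u_a)$, no method avoids confined points with high probability.

\begin{lemma}\label{lem:frame}
Let $n\ge n_0:=CT+8\theta^{-2}\ln\big(4CT(kQ+1)\big)$, and let $(u_a)_{a\in\A}$ be a uniformly random orthonormal frame. Run a deterministic $k$-round method on the plain problem defined by \eqref{eq:hard}. With probability at least $1/2$, its output is $A$-confined for the set $A$ reached by some schedule of length $k$.
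\end{lemma}

\begin{proof}
We first define an auxiliary run. When the method selects $S_r$ in round $r$, let $W_r=\{j:I_j\cap S_r\ne\emptyset\}$, and let $A_r$ be the set reached by the schedule $W_1,\dots,W_r$. We answer the queries of this round using the functions $g_i^r$, obtained from $g_i$ by replacing $\ell_a$ with $\omega$ for all $a\notin A_r$. By (b), these functions depend on the frame only through $(u_a)_{a\in A_r}$.

Fix $r$ and $A\subseteq\A$. Suppose that two frames agree on $A$ and that $A_r=A$ for the first one. By (a) and induction on the rounds, their auxiliary runs coincide through round $r$. Hence the event $\{A_r=A\}$ is determined by $(u_a)_{a\in A}$. On this event the same is true of every proximal point $p$ of round $r$, and of the output if $r=k$.

Given $(u_a)_{a\in A}$, each $u_{a'}$ with $a'\notin A$ is uniform on the unit sphere of a subspace of dimension at least $n-CT$. The spherical cap bound \cite[Lemma 2.2]{Ball} states that $\mathbb P(|\langle u,p\rangle|>s\|p\|)\le2e^{-ds^2/2}$ for $u$ uniform on the unit sphere of a $d$-dimensional subspace. Summing over $A$, we get for each such point $p$ and each $a'\in\A$:
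\[
\mathbb P\big(a'\notin A_r,\ |p_{a'}|>\theta\|p\|/2\big)\le2e^{-(n-CT)\theta^2/8}\le\frac1{2CT(kQ+1)}.
\]
Thus, with probability at least $1/2$, all the proximal points of each round $r$ are $A_r$-confined and the output is $A_k$-confined.

On this event the auxiliary run is the true run. Indeed, let $p$ be a proximal point of round $r$, let $i\in S_r$, and let $\ell_{c,t}$ be a link of $g_i$ that was replaced. By (c), we have $t\ge2$ and neither $(c,t-1)$ nor $(c,t)$ is in $A_r$. Therefore:
\[
p_{c,t-1}-p_{c,t}\le\theta\|p\|<\omega(p).
\]
It follows that $g_i=g_i^r$ in a neighborhood of $p$, for all $i\in S_r$. So $p$ is a local, hence the global, minimizer of the true proximal subproblem, and the values and subgradients at $p$ also agree. Induction on the queries finishes the proof.
\end{proof}

\subsection{Lower bounds with and without constraints}
In what follows $c_0=1/2600$.

\begin{theorem}\label{th:lowplain}
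Let $\tau\le N/2$ and $n\ge n_0$. For every $k$-round method there is a plain problem on $\R^n$ such that, in the convex and the strongly convex case respectively:
\[
\E[\err(\hat x)]\ge c_0GR\,r_k,\qquad\qquad \E\|\hat x-x^*\|\ge c_0\frac G\mu\,r_k.
\]
\end{theorem}

\begin{proof}
Fix the seed and draw the frame at random. By Lemmas \ref{lem:gap} and \ref{lem:frame} and by \eqref{eq:MT}, with probability at least $1/2$ the two errors are at least $GRr_k/36^2$ and $Gr_k/(27\cdot36\mu)$, respectively. The errors are nonnegative and $2\cdot36^2\le2600$. After averaging over the seed, Fubini's theorem gives a frame with the stated property.
\end{proof}

\noindent The dimension $n_0$ is polynomial in $N$, $k$ and $\ln Q$. The proof never used that the queries of a round are chosen simultaneously. So Theorem \ref{th:lowplain} remains true if the method makes $Q$ sequential, adaptive queries on each mini-batch.

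We now add one constraint. For $x=(x',x'',s)\in\R^d\times\R^d\times\R$, let:
\begin{equation}\label{eq:cone}
h(x)=\frac{\|x'-x''\|}{\sqrt2}-s,\qquad\Y=\R^{2d+1},\qquad\X=\{x:h(x)\le0\}.
\end{equation}
This second-order cone constraint has a Slater point, is $\sqrt2$-Lipschitz, and satisfies $\dist(x,\X)\le h(x)_+$. Through the product space reformulation \cite{Pierra}, it lets us hide a sum of two functions inside a single function.

\begin{theorem}\label{th:lowcon}
Let $1\le\tau\le N$, and let $d$ be at least the number $n_0$ obtained when $(N,\tau,k)$ is replaced by $(2,1,2k)$. For every $k$-round method there is a problem of the general class, with constraint \eqref{eq:cone}, with $g_1=\dots=g_N$, and with $f=0$ or $f=\frac\mu2\|\cdot\|^2$, such that respectively:
\[
\E[\err(\hat x)]\ge\frac{c_0GR}{2k},\qquad\qquad\E\|\hat x-x^*\|\ge\frac{c_0G}{2\mu k}.
\]
\end{theorem}

\begin{proof}
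Let $G'=G/\sqrt2$. Consider a plain problem on $\R^d$ with two $G'$-Lipschitz components $\tilde g_1,\tilde g_2$, their average $\tilde g$, and a solution $y^*$ as in Assumption \ref{as:2}. For all $i$ define the $G$-Lipschitz function:
\[
g_i(x)=g(x)=\tfrac12\tilde g_1(\sqrt2x')+\tfrac12\tilde g_2(\sqrt2x'')+G's.
\]
Let $y(x)=(x'+x'')/\sqrt2$, a linear map of norm one. Both $\sqrt2x'$ and $\sqrt2x''$ are at distance $\|x'-x''\|/\sqrt2$ from $y(x)$. Hence:
\[
g(x)\ge\tilde g(y(x))-G'h(x)\ge\tilde g(y(x))\quad\text{and}\quad\|x\|\ge\|y(x)\|\qquad\forall x\in\X,
\]
with equalities at the feasible points $(y,y,0)/\sqrt2$. So, in both cases, the two problems have the same optimal value, and $x^*=(y^*,y^*,0)/\sqrt2$ is a solution of norm $\|y^*\|$.

A query $(x,\zeta)$ with $\sigma=\sum_i\zeta^i$ has the answer:
\[
p=\Big(\tfrac1{\sqrt2}\prox_{\sigma\tilde g_1}(\sqrt2x'),\ \tfrac1{\sqrt2}\prox_{\sigma\tilde g_2}(\sqrt2x''),\ s-\sigma G'\Big).
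\]
The value and the least norm subgradient at $p$ separate in the same way. Thus one round is simulated by one round on $\tilde g_1$ and one on $\tilde g_2$. Returning $\hat y=y(\Pi_\X(\hat x))$, we obtain a $2k$-round method for plain problems with two components and mini-batch size one. In the two cases it satisfies:
\[
\tilde g(\hat y)-F^*\le g(\Pi_\X(\hat x))-F^*\le\err(\hat x),\qquad\qquad\|\hat y-y^*\|\le\|\hat x-x^*\|.
\]
For the parameters $(2,1,2k)$, the quantity \eqref{eq:rk} equals $1/(\sqrt2k)$. Theorem \ref{th:lowplain}, applied with $G'$, gives the result.
\end{proof}

\noindent The same proof works for the subspace $\X=\{x'=x'',\,s=0\}$, so linear constraints also suffice.

The hard problems of both theorems satisfy Assumptions 2.1--2.4 of \cite{SNK}. For \eqref{eq:cone}, the growth condition there holds with $q=\bar c=1$. The bounded gradient condition holds with $(L,B^2)=(0,G^2)$ in the convex case. In the strongly convex case it holds with $(L,B^2)=(8\mu,10G^2)$, because $\|\mu x+\nabla g_i(x)\|^2\le2\mu^2\|x\|^2+2G^2$ and $F(x)-F^*\ge F(x)-F(0)\ge\frac\mu4\|x\|^2-G^2/\mu$.

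\section{A mini-batch proximal algorithm with shared memory}
Put $\chi=0$ for the plain class and $\chi=1$ for the general class. Our target rate is:
\[
\rho_k=r_k+\chi/k.
\]
By \eqref{eq:rk}, the sequence $k\rho_k$ is nondecreasing, that is:
\begin{equation}\label{eq:mono}
\rho_K\le(k/K)\,\rho_k\qquad\forall\,1\le K\le k.
\end{equation}

Our basic routine minimizes $\Psi+g$, where $\Psi$ is a known proper, closed and $\lambda$-strongly convex function. It starts from a point $z$ and uses at most $K$ rounds. In this section we let $M=\min\{N,\tau K\}$ and $B=\lceil M/\tau\rceil$. We take the first $M$ entries of a uniformly random permutation of $[N]$, call this set $I$, and cut it into consecutive blocks $S_1,\dots,S_B$ whose sizes differ by at most one. Then:
\begin{equation}\label{eq:sizes}
B\le2M/\tau\qquad\text{and}\qquad\tau/2\le|S_b|\le\tau.
\end{equation}
For the lower bound on $|S_b|$, note that $M=\tau$ if $B=1$, while $M/B\ge\tau-(\tau-1)/B\ge(\tau+1)/2$ if $B\ge2$.

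Let $e_0,\dots,e_{B+1}$ be the standard basis of $\R^{B+2}$. We define functions $\varphi_b$, probabilities $p_b$ and unit vectors $a_b$. For $\chi=0$ we take:
\begin{equation}\label{eq:plain}
\varphi_b=g_{S_b}+\Psi,\qquad p_b=\frac{|S_b|}M,\qquad a_b=e_b\qquad(b=1:B).
\end{equation}
For $\chi=1$ we take:
\begin{equation}\label{eq:general}
\begin{aligned}
\varphi_0&=2\Psi-\tfrac\lambda2\|\cdot-z\|^2,&\quad p_0&=\frac12,&\quad a_0&=e_{B+1},\\
\varphi_b&=2g_{S_b}+\tfrac\lambda2\|\cdot-z\|^2,&\quad p_b&=\frac{|S_b|}{2M},&\quad a_b&=\frac{e_0+e_b}{\sqrt2}\qquad(b=1:B).
\end{aligned}
\end{equation}
In both cases each $\varphi_b$ is $\lambda$-strongly convex and $\sum_bp_b\varphi_b=\Psi+g_I$.

\begin{center}
\fbox{\parbox{13.5cm}{
\textbf{Algorithm 1} (input $\Psi,\lambda,z,K$):\\
Draw the blocks. Set $\bar a=\sum_bp_ba_b$, $x_1=z$ and $Z_1=0\in\R^{n\times(B+2)}$.\\
For $t=1:K$, draw a new index $b$ with probabilities $(p_b)$ and compute:
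\begin{align*}
&\gamma_t=\frac2{\lambda t},\qquad v_t=x_t+\gamma_tZ_t(a_b-\bar a),\qquad x_{t+1}=\prox_{\gamma_t\varphi_b}(v_t),\\
&s_t=\frac{v_t-x_{t+1}}{\gamma_t},\qquad Z_{t+1}=Z_t+(s_t-Z_ta_b)a_b^T.
\end{align*}
Return $x_{K+1}$.
}}
\end{center}

\noindent For plain problems, $\Psi$ will always be a quadratic whose Hessian is a multiple of the identity. Hence, after completing the square, a step with $b\ge1$ is one proximal query on $S_b$, in both variants. A step with $b=0$ does not involve the $g_i$'s and uses no round. In our applications it is a projection onto $\X$ whenever $f$ is a multiple of $\|\cdot\|^2$.

With orthonormal $a_b$, the iteration is Point-SAGA \cite{Defazio} applied to the blocks. Its mini-batch version in \cite{ConRic} uses separate proximal operators instead. Stepsizes of order $1/t$ were used in a similar way in \cite{ChaPoc,MisRic}, and the update of $Z_t$ is a sketch-and-project step as in \cite{JacSketch}. The feature that we need is the overlap of the vectors $a_b$ in \eqref{eq:general}: the column $Z_te_0$ is shared by all blocks.

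\subsection{Convergence analysis: strongly convex objective function}
The first lemma holds for arbitrary unit vectors $a_b$.

\begin{lemma}\label{lem:saga}
Fix the blocks. Suppose that a point $\tilde x$ and a matrix $Z^*$ satisfy $Z^*a_b\in\partial\varphi_b(\tilde x)$ for all $b$, and $Z^*\bar a=0$. Then:
\[
(K+1)^2\,\E\|x_{K+1}-\tilde x\|^2\le\|z-\tilde x\|^2+4\|Z^*\|_F^2/\lambda^2.
\]
\end{lemma}

\begin{proof}
Let $\Delta_t=Z_t-Z^*$ and $d_t=s_t-Z^*a_b$, where $b$ is the index drawn at step $t$. Since $Z^*\bar a=0$, we have:
\[
x_{t+1}-\tilde x+\gamma_td_t=x_t-\tilde x+\gamma_t\Delta_t(a_b-\bar a).
\]
As $s_t\in\partial\varphi_b(x_{t+1})$, strong convexity gives $\langle d_t,x_{t+1}-\tilde x\rangle\ge\lambda\|x_{t+1}-\tilde x\|^2$. Let $\E_t$ be the expectation over this index $b$. The vector $\Delta_t(a_b-\bar a)$ has mean zero and second moment at most $\E_t\|\Delta_ta_b\|^2$. Taking squared norms, we get:
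\[
\E_t\big[(1+2\gamma_t\lambda)\|x_{t+1}-\tilde x\|^2+\gamma_t^2\|d_t\|^2\big]\le\|x_t-\tilde x\|^2+\gamma_t^2\,\E_t\|\Delta_ta_b\|^2.
\]
Further, $\Delta_{t+1}=(\Delta_t-\Delta_ta_ba_b^T)+d_ta_b^T$ and $\|a_b\|=1$, so that:
\[
\|\Delta_{t+1}\|_F^2=\|\Delta_t\|_F^2-\|\Delta_ta_b\|^2+\|d_t\|^2.
\]
Finally, $\gamma_t^{-2}+2\lambda\gamma_t^{-1}=\lambda^2(t^2+4t)/4\ge\gamma_{t+1}^{-2}$. These three relations show that the sequence $\E[\gamma_t^{-2}\|x_t-\tilde x\|^2+\|\Delta_t\|_F^2]$ is nonincreasing. Comparing $t=K+1$ with $t=1$ gives the claim.
\end{proof}

\noindent We now use the randomness of the blocks to find a matrix $Z^*$ of small norm.

\begin{lemma}\label{lem:solve}
Let Assumption \ref{as:1} hold and let $\bar x$ minimize $\Psi+g$. Then the output of Algorithm~1 satisfies:
\[
\|x_{K+1}-\bar x\|_{L^2}\le\frac{5\|z-\bar x\|}K+\frac{18\,G\rho_K}\lambda.
\]
\end{lemma}

\begin{proof}
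Let $\tilde x$ minimize $\Psi+g_I$. The $g_i$'s are finite, so by the sum rule there are $y_i'\in\partial g_i(\bar x)$ with $-y'_{[N]}\in\partial\Psi(\bar x)$. Then $y'_I-y'_{[N]}\in\partial(\Psi+g_I)(\bar x)$, and hence $\lambda\|\tilde x-\bar x\|\le\|y'_I-y'_{[N]}\|$. The right side vanishes if $M=N$. If $M<N$, then $r_K=1/\sqrt M$ and we apply \eqref{eq:var}. In either case:
\begin{equation}\label{eq:subsample}
\|\tilde x-\bar x\|_{L^2}\le Gr_K/\lambda.
\end{equation}
Next, choose $y_i\in\partial g_i(\tilde x)$, $i\in I$, with $-y_I\in\partial\Psi(\tilde x)$, in a way that depends only on the set $I$. Given $I$, each $S_b$ is a uniformly random subset of $I$ of its size. By \eqref{eq:var} and \eqref{eq:sizes}, the quantity $V=\sum_{b=1}^B\|y_{S_b}-y_I\|^2$ satisfies:
\[
\E V\le4MG^2/\tau^2=4G^2K^2r_K^2.
\]
For \eqref{eq:plain}, let $Z^*e_b=y_{S_b}-y_I$ for $b=1:B$, and let the other two columns be zero. The hypotheses of Lemma \ref{lem:saga} hold, and $\|Z^*\|_F^2=V$.

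For \eqref{eq:general}, put $v=2y_I+\lambda(\tilde x-z)$ and:
\[
Z^*e_0=\sqrt2\,v,\qquad Z^*e_b=2\sqrt2\,(y_{S_b}-y_I)\quad(b=1:B),\qquad Z^*e_{B+1}=-v.
\]
Then $Z^*a_0=-v\in\partial\varphi_0(\tilde x)$, and $Z^*a_b=2y_{S_b}+\lambda(\tilde x-z)\in\partial\varphi_b(\tilde x)$ for $b\ge1$. Also $Z^*\bar a=-v/2+v/2=0$. The common part $v$ occupies only two columns, and thus:
\[
\|Z^*\|_F^2=3\|v\|^2+8V\le24G^2+6\lambda^2\|\tilde x-z\|^2+8V.
\]
In both variants, Lemma \ref{lem:saga} and the expectation over the blocks give:
\[
K^2\,\E\|x_{K+1}-\tilde x\|^2\le25\,\E\|z-\tilde x\|^2+\frac{G^2}{\lambda^2}\big(96\chi+128K^2r_K^2\big).
\]
Taking square roots and using \eqref{eq:subsample} twice, we obtain:
\[
\|x_{K+1}-\bar x\|_{L^2}\le\frac{5\|z-\bar x\|}K+\frac G\lambda\Big(\frac{10\chi}K+\Big(\frac5K+12+1\Big)r_K\Big),
\]
which implies the statement.
\end{proof}

\noindent When $z$ and $\Psi$ are random, we apply Lemma \ref{lem:solve} conditionally on them. By Minkowski's inequality, it then holds with $\|z-\bar x\|_{L^2}$ on the right side.

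\begin{theorem}\label{th:upstrong}
Let Assumptions \ref{as:1} and \ref{as:2} hold in the strongly convex case. For each of the two classes, all $1\le\tau\le N$ and all $k\ge1$, there is a $k$-round method with $Q=1$ such that:
\[
\|\hat x-x^*\|_{L^2}\le46\,G\rho_k/\mu.
\]
\end{theorem}

\begin{proof}
We take $\Psi=\psi$ and $\lambda=\mu$. For the general class, let $z$ minimize $\psi$, so that $\|z-x^*\|\le G/\mu$. Lemma \ref{lem:solve} with $K=k$ gives the bound $23G\rho_k/\mu$.

For the plain class, use one round to compute the minimizer $z$ of $\psi+g_S$, where $S$ is a uniformly random set of size $\tau$. By \eqref{eq:subsample} with $K=1$, we have $\|z-x^*\|_{L^2}\le Gr_1/\mu$. If $k=1$, return $z$. Otherwise run Algorithm 1 with $K=k-1\ge k/2$. Lemma \ref{lem:solve} and \eqref{eq:mono} give the bound $23Gr_K/\mu\le46Gr_k/\mu$.
\end{proof}

\subsection{Convergence analysis: convex objective function}
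Lemma \ref{lem:solve} controls distances, and we need function values. The next lemma converts one into the other. For plain problems it uses the stability argument of \cite{SSSS}, as does \cite{WWS}.

\begin{lemma}\label{lem:round}
Consider the convex case. Let $z$ and $u\in\X$ be random points, taking finitely many values, with $\|z-u\|_{L^2}\le D$ for some $D>0$. From $z$ and $D$, at most one further round produces a point $\hat x\in\X$ with:
\[
\E F(\hat x)\le\E F(u)+2GD\rho_1.
\]
\end{lemma}

\begin{proof}
For $\chi=1$, take $\hat x=\prox_{\gamma\psi}(z)$. Strong convexity of the proximal subproblem and Lipschitz continuity of $g$ give:
\[
F(\hat x)\le F(u)+\frac{\|u-z\|^2}{2\gamma}+G\|\hat x-u\|-\frac{\|\hat x-u\|^2}{2\gamma}\le F(u)+\frac{\|u-z\|^2}{2\gamma}+\frac{\gamma G^2}2.
\]
With $\gamma=D/G$, the expected excess is at most $GD\le2GD\rho_1$.

For $\chi=0$, condition on $(z,u)$ and draw $i_1,\dots,i_\tau,i'$ independently and uniformly from $[N]$. Put $\hat g=\tau^{-1}\sum_lg_{i_l}$ and $\hat x=\prox_{\gamma(\hat g+\psi)}(z)$. This takes one round, since $\psi=0$. Let $\hat x'$ be the point obtained with $i'$ in place of $i_1$. The two subproblems, divided by $\gamma$, are $(1/\gamma)$-strongly convex and differ by a $(2G/\tau)$-Lipschitz function. Hence $\|\hat x-\hat x'\|\le2G\gamma/\tau$. By exchangeability:
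\[
\E g(\hat x)=\E g_{i_1}(\hat x')\le\E g_{i_1}(\hat x)+\frac{2G^2\gamma}\tau=\E\hat g(\hat x)+\frac{2G^2\gamma}\tau.
\]
Moreover, $(\hat g+\psi)(\hat x)\le(\hat g+\psi)(u)+\|u-z\|^2/(2\gamma)$ and $\E\hat g(u)=g(u)$. Taking the full expectation with $\gamma=D\sqrt\tau/(2G)$, the excess is at most $2GD/\sqrt\tau=2GD\rho_1$.
\end{proof}

\noindent We combine the last two lemmas through recursive regularization, a device from \cite{AllenZhu}.

\begin{theorem}\label{th:upconvex}
Let Assumptions \ref{as:1} and \ref{as:2} hold in the convex case. For each of the two classes, all $1\le\tau\le N$ and all $k\ge1$, there is a $k$-round method with $Q=1$ such that:
\[
\hat x\in\X\qquad\text{and}\qquad\E[F(\hat x)-F^*]\le736\,GR\rho_k.
\]
\end{theorem}

\begin{proof}
Let $J\ge0$ be the largest integer with $40(2^J-1)\le k-1$. Then $k<80\cdot2^J$. Define:
\[
K_j=40\cdot2^{J-j},\qquad\lambda_j=72\cdot8^j\,\frac{G\rho_k}R,\qquad D_j=4^{1-j}R.
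\]
Set $z_1=0$ and $\Psi_0=\psi$. For $j=1:J$, let $\Psi_j=\Psi_{j-1}+\frac{\lambda_j}2\|\cdot-z_j\|^2$, and let $z_{j+1}$ be the output of Algorithm 1 with input $(\Psi_j,\lambda_j,z_j,K_j)$ and newly drawn blocks. These stages use at most $\sum_jK_j\le k-1$ rounds.

Let $\Phi_j=\Psi_j+g$ and let $\bar x_j$ minimize $\Phi_j$, with $\bar x_0=x^*$. Comparing $\bar x_j$ with $\bar x_{j-1}$, we have:
\begin{equation}\label{eq:rec}
\min\Phi_j=\Phi_{j-1}(\bar x_j)+\frac{\lambda_j}2\|\bar x_j-z_j\|^2\le\min\Phi_{j-1}+\frac{\lambda_j}2\|\bar x_{j-1}-z_j\|^2.
\end{equation}
In particular, $\|\bar x_j-z_j\|\le\|\bar x_{j-1}-z_j\|$. We claim that $\|z_j-\bar x_{j-1}\|_{L^2}\le D_j$ for $j=1:J+1$. This is true for $j=1$. By \eqref{eq:mono} we have $\rho_{K_j}\le2^{j+1}\rho_k$, and $K_j\ge40$. So Lemma \ref{lem:solve} gives the induction step:
\[
\|z_{j+1}-\bar x_j\|_{L^2}\le\frac{5D_j}{40}+\frac{18G\,2^{j+1}\rho_k}{\lambda_j}=\frac{D_j}8+\frac{D_j}8=D_{j+1}.
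\]
Summing \eqref{eq:rec} and using $F(\bar x_J)\le\min\Phi_J$, we get:
\[
\E F(\bar x_J)-F^*\le\sum_{j=1}^J\frac{\lambda_jD_j^2}2=576\,GR\rho_k\sum_{j=1}^J2^{-j}\le576\,GR\rho_k.
\]
Finally, apply Lemma \ref{lem:round} with $z=z_{J+1}$, $u=\bar x_J$ and $D=4^{-J}R\le80R/k$. By \eqref{eq:mono}, this adds at most $160GR\rho_1/k\le160GR\rho_k$.
\end{proof}

\subsection{Minimax rates and choice of the sampling}
Let $\mathcal E_k$ be the infimum, over $k$-round methods, of the supremum of $\E[\err(\hat x)]$ over all dimensions and all problems of a given class in the convex case. Define $\mathcal D_k$ in the same way from $\|\hat x-x^*\|_{L^2}$ in the strongly convex case. We write $\asymp$ for equality up to absolute constant factors.

\begin{theorem}\label{th:main}
For all $k,Q\ge1$ the following hold.
\begin{itemize}
\item[(i)] For the general class and $1\le\tau\le N$: $\ \mathcal E_k\asymp GR\,(r_k+1/k)$ and $\mathcal D_k\asymp\frac G\mu(r_k+1/k)$.
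\item[(ii)] For the plain class and $1\le\tau\le N/2$: $\ \mathcal E_k\asymp GR\,r_k$ and $\mathcal D_k\asymp\frac G\mu r_k$.
\item[(iii)] Let a partition of $[N]$ into $N/\tau\ge2$ blocks of size $\tau$ be fixed before the problem is chosen, and require each mini-batch to lie in one block. Then, for both classes, $\mathcal E_k\asymp GR\sqrt\tau\,r_k$ and $\mathcal D_k\asymp\frac G\mu\sqrt\tau\,r_k$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds in (i) and (ii) are Theorems \ref{th:upstrong} and \ref{th:upconvex}. The lower bound in (ii) is Theorem \ref{th:lowplain}. In (i), Theorem \ref{th:lowcon} gives the term $1/k$. If $\tau\le N/2$, Theorem \ref{th:lowplain} gives the term $r_k$, and otherwise $r_k\le2/k$.

For (iii), replacing $(N,\tau)$ by $(N/\tau,1)$ in \eqref{eq:rk} gives $\sqrt\tau\,r_k$, and this number is at least $1/k$. The upper bounds follow by applying our methods, with mini-batch size one, to the $N/\tau$ block averages. For the lower bounds, take the $g_i$'s equal within each block. A round then accesses only one of $N/\tau$ functions, so Theorem \ref{th:lowplain} applies with the parameters $(N/\tau,1)$.
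\end{proof}

\noindent Since $r_k$ depends on $\tau$ and $k$ only through $\tau k$, part (ii) is a linear speedup over the whole range $\tau\le N/2$. In part (i), we have $r_k\le1/k$ exactly when $\tau\ge\min\{k,\sqrt N\}$. Beyond this size, even the full batch gains only a constant factor.

The term $1/k$ is the price of keeping $\psi$ outside the mini-batch proximal step. Indeed, our proofs for $\chi=0$ use the special form of $\psi$ only to solve the subproblems in one round. If a round could minimize the sum of $\psi$, a mini-batch and an isotropic quadratic, the same proofs would give the rate $r_k$ for the general class.

Finally, on plain problems a partition fixed in advance loses a factor of order $\sqrt\tau$. Our methods recover this factor by drawing the partition at random, once in the strongly convex case and $O(\log k)$ times in the convex case.

\section{A planar example for Mini-batch SSP}
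We return to the algorithm of \cite{SNK}, with uniform partition sampling or nice sampling. For both rules, the sampled subgradient $\nabla F(x,\zeta)$ is the average over the mini-batch of the subgradients of the summands $F_i$, and all indices are equally likely to be included. Jensen's inequality gives:
\[
\E\|\nabla F(x,\zeta)\|^2\le\frac1N\sum_{i=1}^N\|\nabla F_i(x)\|^2.
\]
Hence the factor $N/\tau$ can be deleted from the constants $\mathcal B^2$ and $\mathcal L$ of \cite[Theorem 3.5]{SNK}. The resulting estimates do not depend on $\tau$. We now show that, in the convex Lipschitz case, a sharper analysis cannot produce a gain from $\tau$.

Take $f=0$, no functional constraints, and $g_1=\dots=g_N=g$. For every $\tau$, the algorithm and its output in \cite[Theorem 4.4]{SNK}, with $\mathcal L=0$, become:
\begin{equation}\label{eq:ssp}
x_{j+1}=\Pi_\Y\big(\prox_{\alpha_jg}(x_j)\big),\qquad\hat x_k=\frac1{A}\sum_{j=1}^k\alpha_jx_j,\qquad A=\sum_{j=1}^k\alpha_j.
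\end{equation}

\begin{theorem}\label{th:ssp}
For every $k\ge1$ and every deterministic nonincreasing sequence $\alpha_j>0$, there are a $G$-Lipschitz convex function $g$ on $\R^2$, a half-plane $\Y$, and a point $x_0\in\Y$ at distance $R$ from the solution, such that \eqref{eq:ssp} satisfies:
\[
F(\hat x_k)-F^*\ge\frac{GR}{18\sqrt k}.
\]
\end{theorem}

\begin{proof}
Let $G_0=G/\sqrt5$, $\Y=\{(y,z):z\ge0\}$ and $x_0=(R,0)$. For $\sigma\in(0,1]$ define:
\[
g(y,z)=G_0\max\{-y,\ \sigma y+(1+\sigma)z\}.
\]
This is the support function of the segment $\{G_0(s,1+s):-1\le s\le\sigma\}$, so it is $G$-Lipschitz. Its minimizer on $\Y$ is the origin, $F^*=0$, and $g(y,0)=\sigma G_0y$ for $y\ge0$. By Moreau's decomposition, for $y\ge0$ we have:
\[
\prox_{\alpha g}(y,0)=(y,0)-\alpha G_0(s,1+s),\qquad s=\min\Big\{\sigma,\ \frac{y}{2\alpha G_0}-\frac12\Big\}.
\]
The second coordinate of this point is negative. Therefore $x_j=(y_j,0)$, where:
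\[
y_{j+1}=\max\Big\{y_j-\sigma\alpha_jG_0,\ \frac{y_j+\alpha_jG_0}2\Big\}>0.
\]
\textbf{Case 1:} $A\ge R\sqrt k/(4G_0)$. Take $\sigma=1$. For $j\ge1$ we have $y_j\ge\alpha_{j-1}G_0/2\ge\alpha_jG_0/2$. By the Cauchy--Schwarz inequality:
\[
F(\hat x_k)\ge\frac{G_0^2}{2A}\sum_{j=1}^k\alpha_j^2\ge\frac{G_0^2A}{2k}\ge\frac{G_0R}{8\sqrt k}.
\]
\textbf{Case 2:} $A<R\sqrt k/(4G_0)$. Take $\sigma=1/\sqrt k$. Then $y_1\ge R/2$, and $y_j\ge y_1-\sigma G_0A\ge R/4$ for $j=1:k$. Hence $F(\hat x_k)\ge G_0R/(4\sqrt k)$.

Since $8\sqrt5<18$, the statement follows in both cases.
\end{proof}

\noindent For instance, let $f=0$, let $\X=\Y$ be easy to project onto, and let $\tau\ge\sqrt N$. The averaged iterate \eqref{eq:ssp} has worst-case error at least of order $GR/\sqrt k$. The method of Theorem \ref{th:upconvex} uses the same two operations, mini-batch proximal steps and projections, and has the optimal error of order $GR/k$. The additional cost is the storage of $O(N/\tau)$ vectors.

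\section{Conclusions}
We have determined, up to absolute constants, what $k$ mini-batch proximal steps can achieve on Lipschitz convex finite sums in high dimension. When the feasible set and the remaining objective are handled separately and exactly, the rate is $r_k+1/k$ for every mini-batch size. For plain problems and $\tau\le N/2$ it is $r_k$. Our bounds do not count the work spent on $f$ and on the constraints, so they do not address the size of the constraint mini-batches in \cite{SNK}. We also leave open the rate for plain problems with $\tau>N/2$. Finally, our methods reuse the blocks of a random partition, and we do not know whether independent nice sampling, with one proximal point per mini-batch, attains the same rates for all $k$.

\end{document}
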